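# DEGREE REFINEMENT IN LOCAL BASIS NEURAL FIELDS: A SHARP $hp$ LAW FOR GAUSSIAN PARTITIONS OF UNITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Local Basis Neural Fields (LBNFs) blend polynomials of degree $p$, placed at spacing $h$, with normalized Gaussian weights. Their error is known to be $O(h^{p+1})$. However, this bound does not determine what is gained by raising $p$. We show that the gain is much larger than classical partition-of-unity theory predicts, because overlapping Gaussians let neighboring anchors pool their degrees. For band-limited signals and quasi-uniform anchors, the worst-case error of one feature channel is
$$h^{p+1}\exp\Big(-\Theta\big(\tfrac{p+1}{h}\log(1+(p+1)h)\big)\Big),$$
up to a constant factor, uniformly in $p$ and in small $h$. The constant in front of $h^{p+1}$ therefore decays like $e^{-\Theta(p^2)}$ until $p\approx1/h$. We also find the exact exponent on each side of this transition. On the uniform grid with bandwidth $\kappa h$ and $1\ll p\ll1/h$, it is $(\pi^2/24+\frac12\log^22)\kappa^2p^2$ in every dimension. For fixed anchors and $p\to\infty$, it is $\omega\,p\log p$, where $\omega$ is the Waldschmidt constant of the anchor set.

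## 1 INTRODUCTION

Neural fields for scientific data must deliver accurate values and derivatives at a predictable cost. LBNFs (Anonymous, 2027) offer two controls for this purpose: the spacing $h$ of a set of anchors, and the degree $p$ of the polynomials stored at them. That work connects these controls to classical $hp$-approximation by proving the rate $Ch^{p+1-\nu}$ for derivatives of order $\nu\le p$.

However, this is a statement about $h$ alone, since the dependence on $p$ is hidden in $C$. Its proof assigns a Taylor polynomial to each anchor and averages the remainders. For band-limited signals, that argument gives $C=\exp(-\frac12p\log p+O(p))$. It treats the weights only as a means of gluing, and it cannot detect cancellation between anchors. We therefore ask: **how fast does the error actually fall when the degree is raised?**

The answer rests on a property of Gaussian weights. The ratio of two of them is an exponential, and combinations of exponentials can imitate polynomials of high degree. An anchor that draws on its neighbors within $R$ bandwidths behaves as if its degree were about $pR$. The best choice is $R\asymp\min(p,1/h)$, so the usable degree is $p^2$ at first and $p/h$ eventually.

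We turn this observation into matching upper and lower bounds for all $p$ and all small $h$ (Theorem 1). The upper bound covers derivatives of every order, and its value estimate survives truncation to $O(p^d)$ neighbors. We then determine the exact exponents in the two limiting regimes. On the grid, the exponent comes from an explicitly solvable free-boundary problem (Theorem 2). At fixed anchors, it is an algebraic invariant that does not depend on the bandwidth (Theorem 3).

## 2 RELATED WORK

Classical $hp$ and partition-of-unity (PoU) estimates bound the global error by the errors of the local polynomials (Babuška & Suri, 1994; Melenk & Babuška, 1996). The analyses of PoU networks (Lee et al., 2021) and LBNFs follow this pattern. Our rates are faster, and Corollary 2 shows that they are unattainable with a bounded number of active anchors. The closest earlier work is the theory of approximate approximations (Maz'ya & Schmidt, 2007). In particular, Lanzara et al. (2007) approximate one Gaussian by polynomial multiples of Gaussians at nearby scattered nodes, which is also the starting point of our construction. Platte & Driscoll (2005) use potential theory to study boundary effects in Gaussian interpolation without polynomial factors. Our dual problem concerns entire functions with multiple zeros, and is related to sampling with derivatives (Adcock et al., 2017; Gröchenig et al., 2020). To our knowledge, none of these works gives a joint law in $h$ and $p$ or either exact exponent.

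Several of our tools are established ones. The upper bound combines polynomial reproduction of growing degree (Madych & Nelson, 1992) with norming sets (Jetter et al., 1999). The grid analysis uses the combination formula of Smolyak (1963). The lower bounds use $L^2$ extension (Ohsawa & Takegoshi, 1987; Ohsawa, 1988). The Schwarz lemma within the proof of Theorem 3 is due in substance to Waldschmidt (1977) and Skoda (1977).

## 3 METHODS

### 3.1 SETTING

Let $\Omega=[0,1]^d$, and let $\mathcal A=\{a_1,\dots,a_N\}\subset\Omega$ have fill distance $h$. Except in Theorem 3, the anchors are quasi-uniform, meaning that distinct anchors are at least $2h/\rho$ apart, and the bandwidth is $\sigma=\kappa h$. Put
$$\psi_j(x)=e^{-|x-a_j|^2/2\sigma^2},\qquad Z=\sum_j\psi_j,\qquad \mathcal V_p=\Big\{Z^{-1}\sum_j\psi_jq_j:\ \deg q_j\le p\Big\}.$$
Thus $\mathcal V_p$ consists of the functions computed by one untruncated feature channel under summation. We allow complex coefficients. For real signals one takes real parts.

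We consider signals $f(x)=\int e^{i\xi\cdot x}\,d\mu_f(\xi)$. Fix $\Lambda>0$, and call $f$ *band-limited* if $\mu_f$ is supported in $|\xi|\le\Lambda$ and has total variation at most one. Our object of study is
$$\mathcal E_p(\mathcal A)=\sup_{f\text{ band-limited}}\ \inf_{v\in\mathcal V_p}\|f-v\|_{L^\infty(\Omega)}.$$
By convexity, the supremum may be taken over plane waves.

A $\tanh$ decoder can approximate a linear readout arbitrarily well, together with its derivatives (Anonymous, 2027, App. B.1). Our upper bounds therefore pass to full LBNFs. Our lower bounds concern the linear readout.

### 3.2 BORROWING DEGREE FROM NEIGHBORS

Unless stated otherwise, constants are positive and depend only on $d,\rho,\kappa,\Lambda$. They never depend on $p$.

**Lemma 1** (Borrowed degree)**.** *There are $c_1,R_0,C$ with the following property. Let $R_0\le R\le1/\sigma$ and $n=\lfloor c_1(p+1)R\rfloor$. For each anchor $a_j$ and each multi-index $|\alpha|<n$, there are polynomials $q_k$ of degree at most $p$, attached to anchors within distance $\sqrt dR\sigma$ of $a_j$, such that*
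$$\sum_k\psi_k(x)q_k(x)=\psi_j(x)\Big(\frac{t^\alpha}{\alpha!}+r_\alpha(t)\Big),\qquad t=\frac{x-a_j}{\sigma},$$
*where $|r_\alpha(t)|\le R^{-|\alpha|}(CR|t|/n)^ne^{CR|t|}$ for all $t\in\mathbb C^d$.*

*Proof sketch.* A polynomial of degree $n$ is stably determined by its derivatives of order at most $p$ at these anchors. We apply the resulting recovery formula to an exponential; see Appendix A.2.

### 3.3 APPROXIMATION PROPERTIES

Define
$$\Gamma=\Gamma(h,p)=\frac{p+1}{h}\log\big(1+(p+1)h\big).$$

**Theorem 1** (The $hp$ law)**.** *There are $h_*,c,C$ such that, for all $h\le h_*$ and all $p\ge0$,*
$$h^{p+1}e^{-C\Gamma}\ \le\ \mathcal E_p(\mathcal A)\ \le\ Ch^{p+1}e^{-c\Gamma}.\tag{1}$$
*Moreover, each band-limited $f$ has a single approximant $v\in\mathcal V_p$ satisfying*
$$\|f-v\|_{W^{\nu,\infty}(\Omega)}\le C_\nu h^{p+1-\nu}e^{-c\Gamma}\qquad\text{for every integer }\nu\ge0.$$

*Proof sketch.* For the upper bound, Lemma 1 supplies the Taylor terms of degrees $p+1$ through $n-1$. For the lower bound, we construct an entire function with multiple zeros at the anchors and convert it into a measure that annihilates $\mathcal V_p$; see Appendix A.3.

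**Corollary 1** (Analytic targets)**.** *If $\int e^{\tau|\xi|}\,d|\mu_f|\le1$ for some $\tau>0$, then for $h\le h_*$,*
$$\inf_{v\in\mathcal V_p}\|f-v\|_{L^\infty(\Omega)}\le Ch^{p+1}\exp\big(-c\,(p+1)\min\{p+1,1/h\}\big),$$
*where $h_*,c,C$ also depend on $\tau$.*

**Corollary 2** (Truncation)**.** *Let $h\le h_*$. Suppose each query uses only its $K$ nearest anchors, with renormalized weights. The upper bound in (1) remains valid if $K\ge\min\{N,C(p+1)^d\}$. Conversely, for every $K$, the worst-case error is at least*
$$\exp\Big(-CK^{1/d}(p+1)\log\frac{p+2}{h}\Big).$$

Both corollaries are proved in Appendix A.4. We now turn to the exact exponents.

**Theorem 2** (Exact exponent on the grid)**.** *Let $\mathcal A$ consist of the cell centers of the uniform $M^d$ grid, so that $h=\sqrt d/(2M)$. As $p\to\infty$ and $ph\to0$,*
$$\mathcal E_p(\mathcal A)=h^{p+1}\exp\big(-(\gamma+o(1))\,\kappa^2p^2\big),\qquad \gamma=\frac{\pi^2}{24}+\frac{\log^22}{2}=0.6514\ldots$$

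*Proof sketch.* The tensor structure reduces the problem to one dimension. After rescaling by $p$, the dual problem becomes an obstacle problem for a charged half-line, which we solve by a conformal map. Anchors far from the ends obey a stronger bound, so $\gamma$ is set by the boundary; see Appendix A.5.

Let $\alpha_k$ be the least degree of a nonzero polynomial that vanishes to order at least $k$ at every anchor. This sequence is subadditive. The limit $\omega(\mathcal A)=\lim_k\alpha_k/k$ is the *Waldschmidt constant* of $\mathcal A$.

**Theorem 3** (Exact exponent at fixed anchors)**.** *For every nonempty finite $\mathcal A\subset\Omega$ and every bandwidth $\sigma>0$,*
$$\lim_{p\to\infty}\frac{\log(1/\mathcal E_p(\mathcal A))}{p\log p}=\omega(\mathcal A).$$

*Proof sketch.* A polynomial with multiple zeros at the anchors defines a differential operator that annihilates the model up to a fixed factor. This gives the lower bound on the error. A Schwarz lemma shows that entire functions do no better; see Appendix A.6.

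## 4 EXAMPLES

**Joint refinement.** Take $p\asymp1/h$. By Corollary 1, an analytic target is approximated to accuracy $\epsilon$ with degree $O(\sqrt{\log(1/\epsilon)})$ and $O(\log^d(1/\epsilon))$ coefficients. Along the same refinement, Corollary 2 shows that a fixed $K$ leaves a worst-case error of at least $e^{-O(p\log p)}$. To retain $e^{-cp^2}$, it suffices that $K\gtrsim p^d$, and it is necessary that $K\gtrsim(p/\log p)^d$.

**Best anchors for high degree.** Counting coefficients gives $\omega(\mathcal A)\le N^{1/d}$. Every product grid with $M$ nodes per axis attains this value, because the multiplicities of a degree-$n$ polynomial on such a grid sum to at most $nM^{d-1}$ (Dvir et al., 2013). A $32\times32$ grid thus has error $p^{-(32+o(1))p}$. Any number of collinear anchors in the plane gives only $p^{-(1+o(1))p}$.

**Random anchors.** Nagata's conjecture, recently proved (OpenAI, 2026; see Tevelev, 2026), states that a plane curve of degree $n$ has total multiplicity less than $n\sqrt N$ at $N\ge10$ very general points. The exceptional configurations lie in countably many proper algebraic subsets, whose real points have measure zero. By Theorem 3, $N\ge10$ independent uniform anchors in the square almost surely have error $p^{-(\sqrt N+o(1))p}$. No fixed placement of $N$ anchors has a better exponent.

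## 5 DISCUSSION AND CONCLUSION

We have determined how the error of a Gaussian partition of unity depends jointly on spacing and degree. The order $p+1$ in $h$ is sharp for a linear readout, while the constant in front of it falls far faster than local polynomial approximation suggests.

These results describe approximation capacity with a common isotropic bandwidth. The approximants rely on cancellation between anchors, and we make no claim about conditioning or about what training finds. The lower bounds do not cover nonlinear decoders. The exact exponent when $ph$ tends to a positive limit remains open, as does the logarithmic gap in the required neighborhood size.

## A PROOFS OF APPROXIMATION RESULTS

### A.1 NOTATION AND AUXILIARY RESULTS

Put $m=p+1$ and measure lengths in units of $\sigma$. Then $\Omega=[0,L]^d$ with $L=1/\sigma$, the fill distance is $h_0=1/\kappa$, and a frequency $\xi$ becomes $\eta=\sigma\xi$. We have
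$$\Gamma\asymp mL\log(1+m/L),\qquad (\log2)\,m\min\{m,1/h\}\le\Gamma\le m^2.\tag{2}$$
Quasi-uniformity gives $\sum_je^{-|x-a_j|^2/4}\le C$ and $c\le Z\le C$ on $\Omega$. Every fixed derivative of $1/Z$ is likewise bounded.

For $z\in\mathbb C^d$, write $z^2=\sum_lz_l^2$. For $z=x+iy\in\mathbb C$, set
$$\varphi(z)=\tfrac12\big(y^2-\operatorname{dist}(x,[0,L])^2\big),\qquad J(z)=\int_0^1\log|z-t|\,dt=\log(1+|z|)+O(1).$$
Then $\Delta\varphi=\mathbf 1_{0<x<L}$. On $\mathbb C^d$, put $\Phi(z)=\sum_l\varphi(z_l)$. We write $\delta_I$ for length measure on a real interval $I$.

**The Gauss transform.** For a measure $\mu$ on $\Omega$, let $F(z)=\int e^{-(z-t)^2/2}d\mu(t)$. Differentiating under the integral shows that $\mu$ annihilates $Z\mathcal V_p$ exactly when $F$ vanishes to order at least $m$ at every anchor. Also,
$$\int e^{i\eta\cdot t}\psi_j(t)\,d\mu(t)=e^{i\eta\cdot a_j-|\eta|^2/2}F(a_j+i\eta).\tag{3}$$

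**$L^2$ extension.** If $u$ is plurisubharmonic on $\mathbb C^d$ and $u(z_0)>-\infty$, there is an entire $F$ with
$$F(z_0)=e^{u(z_0)},\qquad \int_{\mathbb C^d}|F|^2e^{-2u}\prod_l(1+|z_l-z_{0,l}|^2)^{-2}\le C_d.\tag{4}$$
This is the Ohsawa–Takegoshi theorem in its form for unbounded domains (Ohsawa, 1988), applied one coordinate at a time.

**Lemma 2** (Lower-bound certificate)**.** *Let $a_1$ be an anchor nearest the origin, let $|\eta|\le1$, and put $z_0=a_1+i\eta$. Let $u\le\Phi-5\sum_l\log(1+|z_l|)$ be plurisubharmonic. Suppose that every entire $F$ with $|F|^2e^{-2u}$ locally integrable vanishes to order at least $m$ at all anchors, and vanishes at $a_j+i\eta$ for $j\ne1$. Then*
$$\inf_{v\in\mathcal V_p}\|e^{i\eta\cdot x}-v\|_\infty\ge c\,e^{u(z_0)}.$$

*Proof.* Take $F$ from (4). On any unit polydisc, $\Phi$ is within $O(1)$ of the real part of a holomorphic affine function. The mean value inequality therefore gives $|F|\le Ce^{\Phi}\prod_l(1+|z_l|)^{-3}$. For $t\in\mathbb R^d$, define
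$$g(t)=(2\pi)^{-d}\int_{\mathbb R^d}F(x+iy)\,e^{(x+iy-t)^2/2}\,dy.$$
The integrand is bounded by
$$C\exp\big(\tfrac12|x-t|^2-\tfrac12\operatorname{dist}(x,\Omega)^2\big)\prod_l(1+|x_l+iy_l|)^{-3},$$
so Cauchy's theorem shows that $g$ does not depend on $x$. If $t_l<0$, let $x_l\to-\infty$. If $t_l>L$, let $x_l\to+\infty$. This shows that $g=0$ outside $\Omega$. For $t\in\Omega$, the choice $x=t$ gives $|g(t)|\le C\prod_l(1+|t_l|)^{-2}$. Hence $\|g\|_1\le C$.

Fourier inversion at $x=0$ shows that $F$ is the Gauss transform of $g\,dt$. By (3), for every $v\in\mathcal V_p$,
$$e^{-|\eta|^2/2}|F(z_0)|=\Big|\int(e^{i\eta\cdot t}-v)Zg\,dt\Big|\le C\|e^{i\eta\cdot x}-v\|_\infty.\qquad\square$$

**Lemma 3** (The half-line problem)**.** *There are a domain $D\supset\mathbb R$ in $\mathbb C$, whose complement has interior points, and a bounded continuous $W\ge0$ vanishing outside $D$, such that*
$$\Delta W=\mathbf 1_{D\cap\{x>0\}}-2\pi\delta_{[0,\infty)}.$$
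*The derivative $W_x$ is bounded on $\{x\ge1\}$. For real $x\ge0$,*
$$W(x)\ge W(0)=c_*:=\pi^2/6+2\log^22.$$

*Proof.* Put $\ell=\log2$, and on the open first quadrant consider
$$z(s)=2\log(1+s)-2\ell/s.$$
The positive real axis maps increasingly onto $\mathbb R$, with $z(1)=0$. The ray $s=i\tau$, $\tau>0$, maps onto the curve
$$x=\log(1+\tau^2),\qquad y=2\arctan\tau+2\ell/\tau.$$
This is the graph of a positive function $Y$ on $(0,\infty)$, with $Y(0+)=\infty$ and $Y(\infty)=\pi$. The images of small quarter-circles recede to infinity like $-2\ell/s$, and those of large quarter-circles recede to the right. By the argument principle, $z$ maps the quadrant conformally onto
$$D^+=\{y>0\}\setminus\{x>0,\ y\ge Y(x)\}.$$

On $D^+$, let $H=\log(1-s^2)$, with $-\pi<\operatorname{Im}H<0$. Write $x_+=\max(x,0)$ and define $W=\frac12x_+^2-\operatorname{Re}\int H\,dz$. Then
$$W_x=x_+-\operatorname{Re}H,\qquad W_y=\operatorname{Im}H.$$
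On the graph we have $H=x$, so $\nabla W=0$ there. Choose the constant of integration so that $W=0$ on the graph.

Near $s=0$, the function $Hz'(s)$ is bounded and $x_+\to0$. Hence $W\to0$ as $s\to0$. Since $W_y<0$, it follows that $W\ge0$. For $x\ge1$ we have $W\le\pi Y(x)\le C$. The gradient has only a logarithmic singularity at $z=0$, so $W$ is bounded and continuous on $\overline{D^+}$.

Let $D$ be the union of $D^+$, its reflection, and $\mathbb R$. Extend $W$ evenly in $y$, and by zero outside $D$. The limit $W_y(x,0+)$ is $0$ for $x<0$ and $-\pi$ for $x>0$. This gives the stated Laplacian.

For points of $D^+$ with $x>0$,
$$W_x=\log\Big|\frac{1+s}{1-s}\Big|-2\ell\operatorname{Re}\frac1s.$$
This is bounded when $x\ge1$, because $s$ then stays away from $0$ and $1$. It is positive for real $s>1$, because the logarithm exceeds $2/s$. Finally, integrating $W_x$ along the negative axis gives
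$$W(0)=-\int_0^1\log(1-s^2)\Big(\frac2{1+s}+\frac{2\ell}{s^2}\Big)ds=2\Big(\frac{\pi^2}{12}-\ell^2\Big)+4\ell^2=c_*.\qquad\square$$

**Lemma 4** (The interval problem)**.** *For $\lambda,L\ge1$ there is a continuous $U_\lambda$ on $\mathbb C$ with*
$$\Delta U_\lambda\ge2\pi\lambda\,\delta_{[0,L]},\qquad 0\le\varphi-U_\lambda\le C\lambda L\log(1+\lambda/L).$$
*If $\lambda\to\infty$ and $\lambda/L\to0$, then $\varphi-U_\lambda=(c_*+o(1))\lambda^2$ uniformly on bounded sets.*

*Proof.* First let $\lambda/L\le c_0$, a small absolute constant. For $\lambda'\in[\lambda,2\lambda]$, set $W_1(z)=\lambda'^2W(z/\lambda')$ and $W_2(z)=W_1(L-\bar z)$. Take a smooth $\chi(x)\in[0,1]$ that equals $1$ for $x\le L/3$ and $0$ for $x\ge2L/3$, with $|\chi'|\le C/L$ and $|\chi''|\le C/L^2$. By the bounds on $W$ and $W_x$, the function $\widetilde W=\chi W_1+(1-\chi)W_2$ satisfies
$$\Delta\widetilde W\le(1+\theta)\mathbf 1_{0<x<L}-2\pi\lambda'\delta_{[0,L]},\qquad\theta=C\lambda/L\le1.$$
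Choose $\lambda'=(1+\theta)\lambda$ and $U_\lambda=\varphi-\widetilde W/(1+\theta)$. Then $0\le\varphi-U_\lambda\le C\lambda^2$. The asymptotic statement follows from the continuity of $W$ at $0$.

Now let $\lambda/L>c_0$, and let $B=[0,L]\times[-\pi\lambda,\pi\lambda]$. Define $U_\lambda$ by
$$\varphi-U_\lambda=\frac1{2\pi}\int_B\log|z-\zeta|\,dA(\zeta)-\lambda\int_0^L\log|z-t|\,dt+C'\lambda L.$$
The Laplacian inequality is immediate. The first two terms together equal $\lambda L\big(\log\frac{|z|+\lambda}{|z|+L}+O(1)\big)$. A large absolute constant $C'$ therefore gives both bounds. $\square$

### A.2 PROOF OF LEMMA 1

*Proof.* Choose a cube $Q\subset\Omega$ of side $R$ containing $a_j$, and translate its center to $0$. We take $R_0\ge\max\{1,20h_0,1/c_1\}$, so that $n\ge m$. We first show that every polynomial $P$ of degree at most $n$ satisfies
$$\max_Q|P|\le C^n\max_{a_k\in Q,\ |\beta|<m}|\partial^\beta P(a_k)|/\beta!.\tag{5}$$
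We use Bernstein's growth inequality: a univariate polynomial of degree at most $n$ bounded by $1$ on $[-1,1]$ is bounded by $(2|s|+1)^n$ at $s\in\mathbb C$.

Let $P\ne0$, and let $x_*$ maximize $|P(x)|e^{-64n|x|^2/R^2}$ over $\mathbb R^d$. Apply the growth inequality on diameters of the ball of radius $R/8$. Since $2s+1<e^{s^2-1}$ for $s\ge2$, we get $|x_*|<R/4$. Hence $Q$ contains an anchor $a=x_*+s_0\mathbf e$, with $\mathbf e$ a unit vector and $0\le s_0\le h_0$.

The entire function
$$g(s)=P(x_*+s\mathbf e)\exp\big(-64n(2s\,x_*\cdot\mathbf e+s^2)/R^2\big)$$
is bounded by $|g(0)|$ on $\mathbb R$. By the growth inequality, it is bounded by $C^n|g(0)|$ on $|s|\le R$. The two-constants theorem in the upper and lower half-discs gives
$$|P(x_*+s\mathbf e)|\le e^{Cn|s|/R}|P(x_*)|\qquad(|s|\le R/2).$$
For $c_1$ small, this is at most $2^m|P(x_*)|$ on the circle $|s-s_0|=9h_0$.

Expand about $s_0$ and evaluate at $s=0$. By Cauchy's estimates, the terms of order at least $m$ contribute at most $\frac98(2/9)^m|P(x_*)|\le\frac14|P(x_*)|$. The other terms contribute at most $C^m\max_{|\beta|<m}|\partial^\beta P(a)|/\beta!$. Since $\max_Q|P|\le C^n|P(x_*)|$, inequality (5) follows.

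The growth inequality and Cauchy's estimates also give $|\partial^\alpha P(a_j)|/\alpha!\le C^nR^{-|\alpha|}\max_Q|P|$. By (5) and Hahn–Banach, there is a functional
$$T_\alpha G=\sum_{a_k\in Q,\ |\beta|<m}b_{k\beta}\frac{\partial^\beta G(a_k)}{\beta!},\qquad\sum|b_{k\beta}|\le C^nR^{-|\alpha|},\tag{6}$$
that equals $\partial^\alpha G(a_j)/\alpha!$ on polynomials of degree at most $n$.

Apply it to $G_t(z)=e^{(z-a_j)\cdot t}$. On unit polydiscs centered in $Q$, this function differs from its Taylor polynomial of degree $n-1$ at $a_j$ by at most $(CR|t|/n)^ne^{CR|t|}$. By Cauchy's estimates, $r_\alpha(t)=T_\alpha G_t-t^\alpha/\alpha!$ obeys the stated bound. Finally, with $t=x-a_j$,
$$\psi_j(x)\,T_\alpha G_t=\sum_{k,\beta}b_{k\beta}\,e^{|a_k-a_j|^2/2}\,\frac{t^\beta}{\beta!}\,\psi_k(x),\tag{7}$$
which has the required form. $\square$

### A.3 PROOF OF THEOREM 1

*Upper bound.* Fix a small $\varepsilon>0$ and put $R=\min\{L,\varepsilon m\}$. Assume for now that $m\ge m_0$ and $h\le h_*$, where these constants ensure $R\ge R_0$. Let $n$ be as in Lemma 1. Define $v_\eta$ by
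$$Zv_\eta=\sum_je^{i\eta\cdot a_j}\psi_j\Big[\sum_{|\alpha|<m}(i\eta)^\alpha\frac{t^\alpha}{\alpha!}+\sum_{m\le|\alpha|<n}(i\eta)^\alpha T_\alpha G_t\Big],\tag{8}$$
where $t=x-a_j$, and $T_\alpha$ and $G_t$ belong to the anchor $a_j$. By (7), $v_\eta\in\mathcal V_p$.

Let $R\le r\le\varepsilon m$ and $|\eta|\le r$. For $m\le|\alpha|\le n$ we have $(|\eta|/R)^{|\alpha|}\le(|\eta|/r)^m(r/R)^n$. By Lemma 1, the bracket in (8) therefore differs from $e^{i\eta\cdot t}$ by at most $(|\eta|/r)^mB(t)$, where
$$B(t)=(Cr|t|/n)^ne^{Cr|t|}.$$
Let $x\in\mathbb C^d$ lie within distance $1$ of $\Omega$. There are two cases, with constants independent of $\varepsilon$.

- If $R=\varepsilon m$, then $r=R$ and $R^2\le C\varepsilon n$. Maximizing over $t$ gives $B(t)e^{-|t|^2/4}\le(CR/\sqrt n)^ne^{CR^2}\le(C\sqrt\varepsilon)^n$.
- If $R=L$, then $|t|\le CL\le Cn/m$, so $B(t)\le(Cr/m)^n$.

For small $\varepsilon$, both bounds are at most $(r/(e\varepsilon m))^n$. Since $|\psi_j(x)|\le Ce^{-|t|^2/2}$, we may sum over $j$. Cauchy's estimates and the bounds on $1/Z$ then give
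$$\|e^{i\eta\cdot x}-v_\eta\|_{W^{\nu,\infty}}\le C_\nu\Big(\frac{|\eta|}r\Big)^m\Big(\frac r{e\varepsilon m}\Big)^n.\tag{9}$$

Take $r=R$ and $|\eta|\le\kappa\Lambda h\le1$. By (2), the right side is at most $C_\nu(\kappa\Lambda h)^me^{-2c\Gamma}$. After increasing $m_0$ and decreasing $h_*$, (2) also gives $(\kappa\Lambda)^m\le e^{c\Gamma}$.

For $m<m_0$, omit the second sum in (8). The Taylor remainder gives the bound $C_\nu|\eta|^m$ in the same way, and $\Gamma$ is bounded. In both cases, integrate $v_\eta$ against $\mu_f$. Returning to the original units costs a factor $\sigma^{-\nu}$.

*Lower bound.* Fix $\eta$ with $|\eta|=\kappa\Lambda h\le1$, and take $a_1,z_0$ as in Lemma 2. Let $\lambda=C_1m$ with $C_1\ge12$. Let $u_0(z)$ be the average of $U_\lambda-(m+5)J$ over the disc of radius $3$ about $z$. By Lemma 4 and (2):

- $u_0$ is subharmonic, and $\Delta u_0\ge c\lambda$ within distance $2$ of $[0,L]$, with $c$ absolute;
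- $u_0\le\varphi-(m+5)\log(1+|z|)+Cm$ everywhere;
- $u_0\ge-C\Gamma$ on $|z|\le h_0+1$.

On $\mathbb C^d$, let $g(z)=\chi(z)\log|z|$, where $0\le\chi\le1$ is smooth, equals $1$ near $0$, and is supported in the unit ball. Then $g\le0$, and its complex Hessian is bounded below. Set
$$u(z)=\sum_lu_0(z_l)+m\log\frac{|(z-a_1)\cdot\eta|}{|\eta|}+\sum_{j\ne1}\big[(m+d)\,g(z-a_j)+d\,g(z-a_j-i\eta)\big]-C_2m.$$

By separation, each point lies in the supports of boundedly many terms of the last sum. Their total complex Hessian is therefore at least $-Cm$. On these supports, the Hessian of the first sum is at least $c\lambda$. Thus $u$ is plurisubharmonic if $C_1$ is large. If $C_2$ is large, $u$ also satisfies the growth condition of Lemma 2.

Suppose $|F|^2e^{-2u}$ is locally integrable. The singularity along the hyperplane forces $F$ to be divisible by $((z-a_1)\cdot\eta)^m$. The point singularities force the remaining zeros required in Lemma 2. Finally, separation keeps $z_0$ at distance at least $c$ from these point singularities, so $u(z_0)\ge m\log|\eta|-C\Gamma$. Lemma 2 and the bound $\Gamma\ge cm$ complete the proof. $\square$

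### A.4 PROOFS OF COROLLARIES 1 AND 2

*Proof of Corollary 1.* For $m<m_0$, the derivatives of $f$ of order $m$ are bounded, so Taylor polynomials suffice. For $m\ge m_0$, use (9) with $r=\varepsilon m$. Since $|\xi|^m\le(m/\tau)^me^{\tau|\xi|}$, each frequency with $|\eta|\le\varepsilon m$ has error at most $(Ch)^me^{\tau|\xi|-n}$. Approximate the other frequencies by zero. Their error is
$$1\le e^{\tau|\xi|}e^{-\tau\varepsilon m/(\kappa h)}\le(Ch)^me^{\tau|\xi|-cm/h}.$$
Integrate against $|\mu_f|$, use $n\ge cm\min\{m,1/h\}$, and absorb $C^m$ as before. $\square$

*Proof of Corollary 2.* If $\varepsilon m\ge L$, then $N\le Cm^d$ and no truncation occurs. Otherwise $R=\varepsilon m$ and $n\le Cm^2$. Write $Zv_\eta=\sum_k\psi_kq_k$ as in (7) and (8). By (6), for $|\eta|\le1$,
$$|q_k(x)-e^{i\eta\cdot x}|\le|\eta|^me^{Cm^2+C|x-a_k|}.$$
This also holds for the Taylor polynomials used when $m<m_0$. By separation, the omitted anchors lie at distance at least $cK^{1/d}$ from $x$. Their contribution to $\sum_k\psi_k(q_k-e^{i\eta\cdot x})$ is thus at most $|\eta|^me^{Cm^2-cK^{2/d}}$, which is at most $|\eta|^me^{-m^2}$ when $K\ge Cm^d$. The truncated denominator is still at least $c$. Since $\Gamma\le m^2$, the upper bound follows.

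For the converse, work in the original units. There are at most $N^2$ bisectors of anchor pairs, so some cube of side $s=cN^{-2}$ in $\Omega$ meets none of them. On this cube, the truncated fields span a space of dimension at most $Km^d<(n+1)^d$, where now $n=\lceil K^{1/d}m\rceil$.

Sample the cube on a grid of step $s/n$. Use the frequencies $(b/n)\{0,\dots,n\}^d$, where $b=\min\{1,\Lambda/\sqrt d\}$. Up to unimodular factors, the sampled plane waves form the $d$-th tensor power of the Vandermonde matrix with nodes $e^{i\theta k}$, $0\le k\le n$, where $\theta=sb/n^2$. By Lagrange's formula, this tensor power has least singular value at least $(\theta/4)^{dn}(n+1)^{-d}$.

Any matrix of sampled approximants is singular. Some entry must therefore be in error by at least $(\theta/4)^{dn}(n+1)^{-2d}$. Since $K\le N\le Ch^{-d}$, this gives the stated bound. $\square$

### A.5 PROOF OF THEOREM 2

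The rescaled grid spacing is $\delta=2/(\kappa\sqrt d)$. First consider the one-dimensional anchors $a_j=(j-\frac12)\delta$, $1\le j\le M$, in $[0,L]$. Let $e_k(\eta)$ be the distance from $e^{i\eta x}$ to the corresponding space $\mathcal V_{k-1}$, with $e_0=1$. We claim that for each $\varepsilon>0$ there is $C_\varepsilon$ such that
$$C_\varepsilon^{-1}|\eta|^ke^{-(c_*+\varepsilon)k^2/\delta^2}\le e_k(\eta)\le C_\varepsilon|\eta|^ke^{-(c_*-\varepsilon)k^2/\delta^2}\tag{10}$$
whenever $|\eta|\le1$ and $0\le k\le M/C_\varepsilon$. We may assume $k\ge1$ and $\eta\ne0$.

*Lower bound in (10).* Put $I(z)=\delta^{-1}\int_0^L\log|z-t|\,dt$, and note that $|I_y|\le\pi/\delta$. The difference between $\log|z-a_j|$ and the mean of $\log|z-t|$ over the $j$th cell is bounded above. It is $O(|z-a_j|^{-2})$ when $|z-a_j|\ge\delta$. Each cell mean is also bounded below. Consequently, for all $z$,
$$\sum_j\log|z-a_j|\le I(z)+C,\qquad\sum_{j\ne1}\log|z-a_j-i\eta|\le I(z)+C.$$
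At $z_0=a_1+i\eta$, these sums are at least $I(z_0)+\log|\eta|-C$ and $I(z_0)-C$, respectively.

With $\lambda=(k+1)/\delta+5$, the function
$$u=U_\lambda-5J-(k+1)I+k\sum_j\log|z-a_j|+\sum_{j\ne1}\log|z-a_j-i\eta|-C'k$$
is subharmonic. For large $C'$, it satisfies the hypotheses of Lemma 2 with $m=k$. Moreover,
$$u(z_0)\ge k\log|\eta|-(\varphi-U_\lambda)(z_0)-Ck.$$
Lemma 4 gives the claim. We use its asymptotic statement for large $k$ and its general bound for bounded $k$.

*Upper bound in (10).* Approximate each $e^{i\eta x}\psi_j$ from $Z\mathcal V_{k-1}$ in the norm $\sup_{[0,L]}(1+|x-a_j|^2)|g(x)|$. Since $\sum_j(1+|x-a_j|^2)^{-1}\le C$ and $Z\ge c$, it suffices to bound these errors uniformly in $j$.

By duality and (3), the $j$th error is at most $\sup_F|F(a_j+i\eta)|$. Here $F$ ranges over entire functions that vanish to order at least $k$ at all anchors and satisfy
$$|F(z)|\le C(1+|z-a_j|^2)e^{\varphi(z)}.$$
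Schwarz's lemma gives $|F(a_j+i\eta)|\le|\eta|^kS$, where $S=\max_{|z-a_j|\le1}|F|\le C$. This settles bounded $k$. With $\lambda=k/\delta$, it remains to prove
$$\limsup\lambda^{-2}\log S\le-c_*\tag{11}$$
along every sequence with $k\to\infty$ and $k/M\to0$. By symmetry and passage to a subsequence, assume $a_j\le L/2$ and $a_j/\lambda\to b\in[0,\infty]$.

We use the compactness theorem for subharmonic functions (Hörmander, 1983, Theorem 4.1.9). A sequence that is locally uniformly bounded above either tends locally uniformly to $-\infty$, or has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic $u$. In the second case, its upper limit along any points tending to $\zeta$ is at most $u(\zeta)$. The first case gives (11) at once.

If $b<\infty$, apply this to $\lambda^{-2}\log|F(\lambda z)|$. The growth bound and the zeros give
$$u\le\varphi_\infty:=\tfrac12\big(y^2-\min(x,0)^2\big),\qquad\Delta u\ge2\pi\delta_{[0,\infty)}.$$
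By Lemma 3, $u-\varphi_\infty+W$ is subharmonic and bounded above in $D$. Its upper limit is nonpositive at each finite boundary point. The extended maximum principle gives $u(b)\le-W(b)\le-c_*$.

If $b=\infty$, use $\lambda^{-2}\log|F(a_j+\lambda z)|$ instead. Then $u\le y^2/2$ and $\Delta u\ge2\pi\delta_{\mathbb R}$. In the strip $|y|<\pi$, the function $u-\pi|y|$ is subharmonic and bounded above, and it is at most $-\pi^2/2$ on the edges. Hence $u(0)\le-\pi^2/2<-c_*$. This proves (11), and with it (10).

*Passage to $d$ dimensions.* The grid weights are products of one-dimensional weights. Thus $\mathcal V_p$ is the sum of the spaces $\mathcal V_{k_1}\otimes\dots\otimes\mathcal V_{k_d}$ over $|\mathbf k|\le p$. We show that
$$\max_{|\mathbf k|=m}\prod_le_{k_l}(\eta_l)\le\inf_{v\in\mathcal V_p}\|e^{i\eta\cdot x}-v\|_\infty\le(2m+2)^d\max_{|\mathbf k|=m}\prod_le_{k_l}(\eta_l).\tag{12}$$

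For the left inequality, take the product of measures of total variation at most one that attain the one-dimensional dual problems. It annihilates $\mathcal V_p$, because every multi-index $\beta$ with $|\beta|<m$ has $\beta_l<k_l$ for some $l$.

For the right inequality, let $v_{l,k}$ attain $e_k(\eta_l)$ for $0\le k\le m$, with $v_{l,0}=0$. Put $v_{l,m+1}=e^{i\eta_lx_l}$. Then
$$e^{i\eta\cdot x}=\sum_{\mathbf k\in\{0,\dots,m\}^d}\ \prod_l(v_{l,k_l+1}-v_{l,k_l}).$$
The terms with $|\mathbf k|\le p$ lie in $\mathcal V_p$. Each other term has norm at most $2^d\prod_le_{k_l}(\eta_l)$. Since $e_k$ is nonincreasing in $k$, (12) follows.

Now insert (10) into (12). For the upper bound, use $\sum_lk_l^2\ge m^2/d$. For the lower bound, take $\eta_l=\kappa h\Lambda/\sqrt d$ and $k_l\in\{\lfloor m/d\rfloor,\lceil m/d\rceil\}$. Since $\varepsilon$ is arbitrary,
$$\log\mathcal E_p=m\log h-\Big(\frac{c_*}{d\delta^2}+o(1)\Big)m^2.$$
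Finally, $c_*/(d\delta^2)=c_*\kappa^2/4=\gamma\kappa^2$. $\square$

### A.6 PROOF OF THEOREM 3

Fix $k\ge1$. In this proof, constants may also depend on $\mathcal A$, $\sigma$ and $k$.

*Upper bound on the error.* By duality and (3), it suffices to bound $F(z_0)$ at the points $z_0=a_j+i\eta$ with $|\eta|\le\sigma\Lambda$. Here $F$ is the Gauss transform of a measure of total variation at most one that annihilates $Z\mathcal V_p$. We may assume $F(z_0)\ne0$.

We have $|F(z)e^{z^2/2}|\le e^{C|z|}$. Hence the plurisubharmonic function
$$u(z)=\frac{k+d}{m}\log\big|F(z)e^{z^2/2}\big|$$
is at most $C$ on $|z-z_0|\le2m$. Near each anchor $a$, it is at most $(k+d)\log|z-a|+O(1)$. By (4), there is an entire $G$ with $G(z_0)=e^{u(z_0)}$ that vanishes to order at least $k$ at every anchor. The mean value inequality gives $|G|\le Cm^{2d}$ on $|z-z_0|\le m$.

Let $T$ be the Taylor polynomial of $G$ at $z_0$ of degree $\alpha_k-1$. For large $m$, Cauchy's estimates bound the derivatives of $G-T$ of order less than $k$ at the anchors by $Cm^{2d-\alpha_k}$. The same bound holds for $T$, since those derivatives of $G$ vanish. By the definition of $\alpha_k$, these data define a norm on polynomials of degree less than $\alpha_k$. Therefore $e^{u(z_0)}=|T(z_0)|\le Cm^{2d-\alpha_k}$, and
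$$\liminf_{p\to\infty}\frac{\log(1/\mathcal E_p)}{p\log p}\ge\frac{\alpha_k-2d}{k+d}.$$

*Lower bound on the error.* Let $P_0\ne0$ have degree $\alpha_k$ and vanish to order at least $k$ on $\mathcal A$. A nonzero polynomial cannot vanish on a relatively open subset of $a_1+i\mathbb R^d$. We may thus choose $|\eta|\le\sigma\Lambda$ so that $P_0(z_0)\ne0$ at $z_0=a_1+i\eta$. Fix a polynomial $P_1$ with $P_1(z_0)=1$ and $P_1(a_j+i\eta)=0$ for $j\ne1$.

The polynomial $P=P_1P_0^{\lceil m/k\rceil}$ has degree $n=m\alpha_k/k+O(1)$. The absolute values of its coefficients sum to at most $C^m$, and $|P(z_0)|\ge c^m$. For $v\in\mathcal V_p$, put
$$g=e^{|x|^2/2}Z\,(e^{i\eta\cdot x}-v)=\sum_je^{-|a_j|^2/2}\big(e^{(a_j+i\eta)\cdot x}-q_j(x)e^{a_j\cdot x}\big).$$
Since $P$ vanishes to order at least $m$ at each anchor,
$$P(\partial)g=e^{-|a_1|^2/2}P(z_0)e^{z_0\cdot x}.$$

Choose a smooth $\chi_n$ supported in the interior of $\Omega$, with integral one and $|\partial^\beta\chi_n|\le C(Cn)^{|\beta|}$ for $|\beta|\le n$ (Hörmander, 1983, Theorem 1.4.2). Multiply the last identity by $\chi_ne^{-z_0\cdot x}$ and integrate by parts. This gives $c^m\le C^m(Cn)^n\|e^{i\eta\cdot x}-v\|_\infty$, so
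$$\limsup_{p\to\infty}\frac{\log(1/\mathcal E_p)}{p\log p}\le\frac{\alpha_k}{k}.$$
Letting $k\to\infty$ in both bounds proves the theorem. $\square$
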